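\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Bottom-Left Placement Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper gives a short proof of the bottom-left placement theorem of Huang, Ye and Chen: whenever finitely many rectangles have an orthogonal packing in a rectangular container, some such packing can be built by adding them one at a time, each at a bottom-left corner. Side lengths are arbitrary positive reals, and rotation by a right angle is allowed. We list the rectangles of any given packing by a simple insertion rule, and then slide them leftwards and downwards in that order. The proof is constructive and uses neither the compactness argument nor the search for an escaping rectangle of the original.
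\end{abstract}
\end{frontmatter}

\section{Introduction}
An instance of the Rectangle Packing (RP) problem consists of $n$ rectangles and a $W\times H$ container, all with positive real side lengths. The task is to put the rectangles into the container, with sides parallel to its borders and without overlap, or to report that this is impossible. Each rectangle may be turned by a right angle.

Many algorithms add one rectangle at a time and try only a few positions for it. A rule for choosing these positions is \emph{complete} if it can lead to a solution of every solvable instance. Taking the lowest available position, and the leftmost in case of a tie, is not complete \cite{baker}, although it suffices for packings that waste no area \cite{lesh}. Huang, Ye and Chen \cite{hyc} proved that the rule allowing \emph{every} bottom-left corner is complete. This is the bottom-left placement theorem.

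Their proof has three stages. It first obtains a packing in which nothing can move leftwards or downwards, by minimizing a function over a compact subset of $\mathbb{R}^{2n}$. It then finds, by an iterated search, a rectangle that can escape both upwards and rightwards. Finally it removes such rectangles one by one and reverses the order of removal. Their proof for integer data \cite{hyc2} has the same stages, with a finite set in place of the compact one. We know of no other proof of the theorem in the literature.

This paper chooses the order first, in an arbitrary packing, so that each rectangle is left of or below all later ones. A rectangle that slides leftwards or downwards can then never take the place of a later one. So each rectangle can be made stable at the moment it is added, and the first stage disappears. One insertion rule produces the whole order and replaces the other two stages.

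Both steps have predecessors. The existence of the order (Lemma~\ref{lem:order}) is known. It is close to the theorem of Guibas and Yao on translating rectangles one at a time \cite{gy}, and it is one half of the sequence-pair theorem of Jerrum \cite{jerrum} and Murata et al.\ \cite{murata}. Silvanus and Vygen \cite[Lemma~11]{sv} give a short proof: they show by means of shortest paths that an auxiliary digraph is acyclic, and take a topological order. Our insertion argument needs no digraph. The idea of packing in such an order is due to earlier work as well, notably Martello et al.\ \cite{mpv} (see also \cite{boef}) and, closest to ours, Pisinger \cite{pisinger}. There a rectangle is placed against a contour enclosing its predecessors. A corner of a contour need not be a bottom-left corner, since there may be empty space behind it, so we slide against the rectangles themselves. Our contribution is the resulting proof, which takes two paragraphs and relies on none of these results.

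Section 2 fixes the terminology, Section 3 contains the proof and its consequences, and Section 4 comments on three dimensions.

\section{Notations and definitions}
The container is $[0,W]\times[0,H]$. A placed rectangle, in either orientation, is written $R=[x_R,X_R]\times[y_R,Y_R]$, where $x_R<X_R$ and $y_R<Y_R$. Two rectangles \emph{overlap} if their interiors meet. The first three definitions follow \cite{hyc}.

\begin{mydef}[Feasible Packing]
A set of placed rectangles is a \emph{feasible packing} if all lie in the container and no two overlap.
\end{mydef}

\begin{mydef}[Bottom-Left Stability]
A rectangle of a feasible packing is \emph{bottom-left stable} if, with the others held fixed, it can slide neither leftwards nor downwards while the packing stays feasible. A packing is bottom-left stable if all its rectangles are.
\end{mydef}

\begin{mydef}[Bottom-Left Placement Action]
A \emph{bottom-left placement action} adds one rectangle to a feasible packing so that the result is feasible and the added rectangle is bottom-left stable in it. The position taken is called a \emph{bottom-left corner}.
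\end{mydef}

\begin{mydef}[Left Of, Below]
Rectangle $P$ is \emph{left of} rectangle $R$ if $X_P\le x_R$, and \emph{below} $R$ if $Y_P\le y_R$. Nothing is required of the other coordinate.
\end{mydef}

Two rectangles overlap exactly when their open projections meet on both axes. Hence \emph{two rectangles do not overlap if and only if one of them is left of or below the other}.

\section{Bottom-left placement theorem}
We first order the rectangles and then slide them. Fig.~\ref{fig:ex} illustrates both steps.

\begin{mylem}\label{lem:order}
The rectangles of any feasible packing can be listed so that each is left of or below every later one.
\end{mylem}

\begin{myprf}
Take the rectangles in order of nondecreasing $y$ and insert them into an initially empty list, preserving the stated property. Let $R$ be the next one. If $R$ is left of every entry, put it first. Otherwise \emph{put $R$ just after the last entry $Q$ that it is not left of}. Then $R$ is left of all later entries, so consider an entry $P$ before $R$. Since $y_P\le y_R$, rectangle $R$ is not below $P$. As the two do not overlap, either $P$ is left of or below $R$, as required, or $R$ is left of $P$. In the latter case $x_Q<X_R\le x_P$, so $P$ is neither equal to $Q$ nor left of $Q$. But $P$ then precedes $Q$, so it is below $Q$. Thus $Y_P\le y_Q\le y_R$, and $P$ is below $R$. $\square$
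\end{myprf}

\begin{mythem}[Bottom-Left Placement Theorem]\label{thm:main}
If $n$ rectangles have a feasible packing in a rectangular container, then some feasible packing of them is obtained from the empty container by $n$ bottom-left placement actions.
\end{mythem}

\begin{myprf}
List the rectangles of a feasible packing as $R_1,\dots,R_n$ by Lemma~\ref{lem:order}, and empty the container. For $k=1,\dots,n$, return $R_k$ to its original position. This position is free, because each earlier rectangle was left of or below it and has since moved only leftwards and downwards. Now, as long as $R_k$ can slide leftwards or downwards, slide it in such a direction as far as it goes. A leftward slide decreases $x_{R_k}$ to one of the $k$ values $0,X_{R_1},\dots,X_{R_{k-1}}$, so there are at most $k$ leftward slides, and likewise at most $k$ downward ones. Hence $R_k$ comes to rest in a position that is bottom-left stable with respect to $R_1,\dots,R_{k-1}$ and the container. Placing it directly there is the $k$th action. $\square$
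\end{myprf}

\begin{figure}[ht]
\centering
\setlength{\unitlength}{5mm}
\begin{picture}(17,6)
\put(0,0){\framebox(7,6){}}
\put(5,0){\framebox(2,2){$A$}}
\put(0,1){\framebox(2,4){$B$}}
\put(3,2){\framebox(3,1){$C$}}
\put(2,4){\framebox(2,2){$D$}}
\put(7.7,3){\vector(1,0){1.6}}
\put(10,0){\framebox(7,6){}}
\put(12,0){\framebox(2,2){$A$}}
\put(10,0){\framebox(2,4){$B$}}
\put(12,2){\framebox(3,1){$C$}}
\put(10,4){\framebox(2,2){$D$}}
\end{picture}
\caption{Inserting $A,B,C,D$ gives the list $B,A,C,D$. Sliding in this order, leftwards first, gives the packing on the right. Sorting by $y$ alone would fail, since $A$ would slide into the space needed by $B$.}
\label{fig:ex}
\end{figure}

This completes the proof of the theorem. No rectangle changes its orientation, so the theorem also holds when some or all rotations are forbidden. Note also that the three intermediate results of \cite{hyc}, which we did not use, follow from the construction.

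\begin{enumerate}[(1)]
\item \emph{Every solvable instance has a bottom-left stable packing} \cite[Lemma~1]{hyc}. The packing just built is one, since adding rectangles cannot destroy the stability of those already present.
\item \emph{In a nonempty feasible packing, no other rectangle obstructs the upward or rightward motion of a suitably chosen one} \cite[Lemma~2]{hyc}. Choose $R_n$. Every other rectangle is left of or below it, and remains so during such a motion.
\item \emph{Every bottom-left stable packing can itself be built by bottom-left placement actions} \cite[Theorem~1]{hyc}. Apply the construction to it, and suppose that $R_k$ is the first rectangle to slide. While sliding, $R_k$ stays left of or below the original position of every later rectangle. The same slide is therefore possible in the given packing, contrary to stability. So nothing moves.
\end{enumerate}

The finiteness result \cite[Theorem~3]{hyc} follows by enumeration, as it does there.

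\begin{mythem}
The RP problem with $n$ rectangles can be solved by testing at most $2^n(n!)^3$ placements, using finitely many exact additions and comparisons of real numbers.
\end{mythem}

\begin{myprf}
In the $k$th action there are $n-k+1$ choices of rectangle and at most two orientations. By stability, the left side of the new rectangle has abscissa $0$ or $X_P$ for an earlier rectangle $P$, and its bottom side has ordinate $0$ or $Y_Q$ for an earlier rectangle $Q$. These choices give at most $\prod_{k=1}^n 2(n-k+1)k^2=2^n(n!)^3$ placements of all the rectangles. Each is computed by additions and tested for feasibility by comparisons. By Theorem~\ref{thm:main}, the instance is solvable exactly when one of them is feasible. $\square$
\end{myprf}

\section{Open problem}
The sliding step works for boxes in any dimension, provided that they can be listed so that each lies before every later one along some axis. Only Lemma~\ref{lem:order} is special to the plane, and its three-dimensional analogue is false. The last box of such a list could escape in all three positive directions, whereas \cite[Section~4]{hyc2} exhibits four boxes none of which can. That example does not exclude building a different packing of the same boxes. The present argument therefore does not decide the question of Huang, Ye and Chen whether corner placement is complete in three dimensions.

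\begin{thebibliography}{99}
\bibitem{baker} B. S. Baker, E. G. Coffman, Jr., R. L. Rivest. Orthogonal packings in two dimensions, SIAM Journal on Computing 9 (1980) 846--855.
\bibitem{boef} E. den Boef, J. Korst, S. Martello, D. Pisinger, D. Vigo. Erratum to ``The three-dimensional bin packing problem'': Robot-packable and orthogonal variants of packing problems, Operations Research 53 (2005) 735--736.
\bibitem{gy} L. J. Guibas, F. F. Yao. On translating a set of rectangles, Proceedings of the 12th ACM Symposium on Theory of Computing (1980) 154--160.
\bibitem{hyc} W. Huang, T. Ye, D. Chen. Bottom-left placement theorem for rectangle packing, arXiv:1107.4463 (2011).
\bibitem{hyc2} W. Huang, T. Ye, D. Chen. Corner occupying theorem for the two-dimensional integral rectangle packing problem, arXiv:1111.3715 (2011).
\bibitem{jerrum} M. Jerrum. Complementary partial orders and rectangle packing, Technical report, University of Edinburgh (1985).
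\bibitem{lesh} N. Lesh, J. Marks, A. McMahon, M. Mitzenmacher. Exhaustive approaches to 2D rectangular perfect packings, Information Processing Letters 90 (2004) 7--14.
\bibitem{mpv} S. Martello, D. Pisinger, D. Vigo. The three-dimensional bin packing problem, Operations Research 48 (2000) 256--267.
\bibitem{murata} H. Murata, K. Fujiyoshi, S. Nakatake, Y. Kajitani. VLSI module placement based on rectangle-packing by the sequence-pair, IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems 15 (1996) 1518--1524.
\bibitem{pisinger} D. Pisinger. Denser packings obtained in $O(n\log\log n)$ time, INFORMS Journal on Computing 19 (2007) 395--405.
\bibitem{sv} J. Silvanus, J. Vygen. Few sequence pairs suffice: Representing all rectangle placements, arXiv:1708.09779 (2017).
\end{thebibliography}

\end{document}
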